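\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{lemmaA}{Lemma A.1}
\newcommand{\Ric}{\mathcal R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\diag}{\operatorname{diag}}

\title{Local Convergence of PACE in Linear Incomplete-Information
Differential Games: A Short Proof, and Counterexamples to the Global Claim}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Peer-Aware Cost Estimation (PACE) lets two players of a linear quadratic
differential game learn each other's cost from state observations. Its
convergence theorem asserts that admissible initial policies, persistent
excitation and a small learning rate give exponential convergence to the true
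costs without loss of stability. We show that this statement is false, except
under a reading in which its hypotheses cannot be met, and we give a short
proof of a corrected, local theorem. Suppose that the agents' solver follows a
regular stabilizing Nash equilibrium, that the sampling period and the learning
rate are small, that a known bounded input keeps the state persistently
exciting, and that the initial guess is close to the true costs. Then the closed
loop stays stable, the policies converge exponentially to the equilibrium, and
the estimates converge exponentially to costs with the same equilibrium gains.
The true costs are recovered from all nearby guesses if and only if an explicit
subspace is zero. Examples show that closeness cannot be replaced by
admissibility.
\end{abstract}

\section{Introduction}
In an incomplete-information differential game, each agent must act while it
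is still learning the objective of its peer, who is learning too.
\citet{pace} introduced PACE for the linear quadratic case. Each agent fits the
peer's cost matrix to a stack of recent states by gradient descent, and also
simulates the peer's fit. Their Theorem~1, which we call the \emph{original
statement}, has three hypotheses: the initial guesses give admissible
(stabilizing) policies, the state in the stack is persistently exciting, and the
learning rate is small. It concludes that the estimates converge exponentially
to the true costs and that stability is kept on the way to the Nash equilibrium.

Our aim was a simpler proof of this statement. We do not prove it at its
printed strength, because it fails as soon as excitation is given a meaning
that the system can satisfy. We prove a corrected version for the same
algorithm, in the sampled form in which it is implemented. The proof rests on
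one observation. The prediction error is exactly zero along an affine space of
equivalent costs, so near the true costs PACE is linear least squares across
that space, up to a small relative error.

\medskip\noindent\textbf{Contributions.}
\textbf{(1) A Short Proof.} For a regular equilibrium followed by the solver, a
nearby initial guess, small sampling period and learning rate, and excitation by
a known bounded input, Theorem~\ref{main} gives stability and exponential
convergence to the Nash policies. It also says exactly when the true costs are
recovered. The proof is one linearization and one induction. It needs no
monotonicity of Riccati solutions and no integral kernel estimate, and it uses
no lemma of \citet{pace}.
\textbf{(2) Counterexamples.} Convergence to the true costs can fail from
arbitrarily good guesses (Example~1). Even for identifiable costs, an admissible
guess can remain wrong forever (Example~2) or lead to destabilizing policies
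(Example~3).
\textbf{(3) Scalar States.} If the state is scalar, bounded and persistently
exciting, and the solver is continuous, then for a small learning rate the
estimates converge from any positive guess (Proposition~\ref{scalar}).

\section{Related Works}
\noindent\textbf{Learning in Differential Games.}
The algorithm, and the plan of reducing its gradient to a positive definite
matrix acting on the parameter error, are due to \citet{pace}. Their argument is
the only earlier one we know for this theorem. It treats the derivative of the
Riccati solution as a positive definite matrix, and it passes from
$D,D'\succeq mI$ to $DMD'\succeq m^2M$, which is not valid for matrices.
\citet{npace} extend the algorithm to nonlinear games. \citet{li} obtain
exponential convergence of beliefs when an informed player teaches the others.
\citet{thommes} study local convergence and loss of stability for a different
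rule, policy gradient.

\medskip\noindent\textbf{Inverse Optimal Control.}
It is classical that different costs can give the same feedback
\citep{kalman,jameson}, and \citet{inga} describe the sets of such costs for
linear quadratic games. Example~1 applies this known fact to PACE. Convergence to
an equivalent cost is proved by \citet{town} for an observer watching an optimal
expert, and by \citet{karg} for players who are already at equilibrium. In PACE
the observed policies move with the estimates.

\medskip\noindent\textbf{Gradient Methods under Excitation.}
Our tools are standard. Deriving a contraction from excitation is basic to
adaptive identification \citep{anderson}. Comparing a nonlinear residual with its
linearization is the usual approach to Landweber iteration \citep{hanke}. Our
induction is a discrete form of the delay inequality of \citet{halanay}.

\section{Preliminaries}
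\noindent\textbf{Problem Statement.}
Agent $k\in\{i,j\}$, whose peer is $-k$, minimizes
$\int_0^\infty(x^\top Q_kx+|u_k|^2)\,d\tau$ subject to
$\dot x=Ax+B_iu_i+B_ju_j$, with $x\in\mathbb R^n$. Here $Q_k\succeq0$, the pair
$(A,B_k)$ is controllable and $(A,\sqrt{Q_k})$ is detectable. Put
$S_k=B_kB_k^\top$. The true parameter $\theta=(Q_i,Q_j)$ and its estimates lie in
$V=V_i\times V_j$, where each $V_k$ is a known space of symmetric matrices. The
original statement takes all symmetric matrices, while the experiments of
\citet{pace} take smaller spaces. We write $|\cdot|$ for Euclidean and Frobenius
norms.

Inputs are held for a sampling period $h$, so that
\begin{equation}\label{plant}
x_{t+1}=\Phi x_t+\Gamma(B_iu_{i,t}+B_ju_{j,t})+w_t,\qquad
\Gamma=\int_0^he^{As}ds,\quad \Phi=e^{Ah}=I+\Gamma A .
\end{equation}
The bounded input $w_t$ is known to both agents. The original model has $w=0$,
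and the set-point changes in the second experiment of \citet{pace} are an
example with $w\ne0$. Remark~2 explains why we allow it.

\medskip\noindent\textbf{Coupled Riccati Equations.}
Let $\Ric_k(Q,Z)$ be the symmetric solution $P$ of
\begin{equation}\label{are}
(A-S_{-k}Z)^\top P+P(A-S_{-k}Z)-PS_kP+Q=0
\end{equation}
for which $A-S_{-k}Z-S_kP$ is Hurwitz. There is at most one, since the
difference of two solves a homogeneous Sylvester equation with Hurwitz
coefficients. The derivative of \eqref{are} in $P$ is the Lyapunov operator of a
Hurwitz matrix, hence invertible. By the implicit function theorem, $\Ric_k$ has
an open domain and is smooth.

\medskip\noindent\textbf{Nash Equilibrium.}
A stabilizing feedback Nash equilibrium is given by a pair $P^*$ with
$P_k^*=\Ric_k(Q_k,P^*_{-k})$ for both $k$ \citep{basar}. Write
$A_*=A-S_iP_i^*-S_jP_j^*$. The coupled equations express $(Q_i,Q_j)$ as a
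polynomial function of $(P_i,P_j)$. We call $P^*$ \emph{regular} if the Jacobian
of this function is invertible at $P^*$. By Sard's theorem, all equilibria are
regular for almost every pair of symmetric weights. A game can have several
equilibria, so we let $\Pi(\vartheta)$ denote the one that the agents' solver
returns for the weights $\vartheta$.

\medskip\noindent\textbf{Assumption 1.}
The true game has a regular stabilizing equilibrium $P^*$. For $\vartheta$ near
$\theta$, $\Pi(\vartheta)$ is the unique solution near $P^*$, which exists and is
smooth by the inverse function theorem. Moreover, $\Gamma$ is invertible and
$I+\Gamma A_*$ is Schur stable. These last two conditions hold for all small $h$,
because $\Gamma=hI+O(h^2)$.

\section{Convergence of PACE in Incomplete Information Linear Differential
Games}
We first restate Algorithm~1 of \citet{pace}. As there, the agents start from
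the same pair of guesses, and so they hold the same estimate
$\hat\theta_t=(\hat Q_i^t,\hat Q_j^t)$ at every step.

\subsection*{PACE: Policy Update}
Each agent predicts its peer from the estimated game and responds with its own
true cost:
\begin{equation}\label{policy}
\hat P^t=\Pi(\hat\theta_t),\qquad P_k^t=\Ric_k(Q_k,\hat P^t_{-k}),\qquad
u_{k,t}=-B_k^\top P_k^tx_t .
\end{equation}
Thus $x_{t+1}=M_tx_t+w_t$, where $M_t=I+\Gamma(A-S_iP_i^t-S_jP_j^t)$.

\subsection*{PACE: Belief Update}
The history stack at time $t$ covers the sampling intervals
$I_t=\{s:\max(0,t-N)\le s<t\}$. A candidate $\vartheta\in V$ predicts the past
inputs $\hat u_{k,s}=-B_k^\top\Ric_k(\vartheta_k,\hat P^s_{-k})x_s$. The resulting
trajectory errors start from zero at the beginning of the stack and obey
\begin{equation}\label{err}
e_{k,s+1}=\Phi e_{k,s}+\Gamma B_k(u_{k,s}-\hat u_{k,s}),\qquad s\in I_t .
\end{equation}
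The known input $w$ cancels. With the constant factor of the loss absorbed in
the learning rate $\alpha$, the two agents' updates are
\begin{equation}\label{gd}
\hat\theta_{t+1}=\hat\theta_t-\alpha\nabla\cL_t(\hat\theta_t),\qquad
\cL_t(\vartheta)=\frac12\sum_k\sum_{s\in I_t}|e_{k,s+1}|^2 .
\end{equation}

\noindent\textbf{Definition 1.} The state is \textbf{persistently exciting} at
level $\mu>0$ if $\sum_{s\in I_t}x_sx_s^\top\succeq\mu I$ for all $t\ge N$.

\medskip\noindent\textbf{Definition 2.} The space of \textbf{invisible cost
changes} is
\[
\cK=\{H\in V:\ \text{for both $k$, } H_k=-(A_*^\top Y_k+Y_kA_*)
\text{ for some } Y_k=Y_k^\top \text{ with } B_k^\top Y_k=0\}.
\]
The costs are \textbf{identifiable} if $\cK=\{0\}$.

\begin{theorem}\label{main}
Let Assumption~1 hold, and fix $N\ge1$ and $\mu,\Lambda>0$. There are
$\delta,\alpha_0,c,C_0>0$, a number $\gamma<1$ and a norm $\|\cdot\|$ on
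$\mathbb R^n$ with the following property. Run PACE with
\[
|\hat\theta_0-\theta|\le\delta,\qquad 0<\alpha\le\alpha_0,\qquad
|x_0|\le\Lambda,\qquad \sup_t|w_t|\le\Lambda,
\]
and suppose that the state is persistently exciting at level $\mu$. Then every
step is well defined, and:
\begin{enumerate}
\item[(a)] $\|M_t\|\le\gamma$ for all $t$. In particular, the closed loop is
uniformly exponentially stable and the state is bounded.
\item[(b)] For some $\theta_\infty\in\theta+\cK$ and all $t$,
\[
|\hat\theta_t-\theta_\infty|+|P^t-P^*|\le
C_0(1-c\alpha)^t\,|\hat\theta_0-\theta| .
\]
\item[(c)] If $\cK=\{0\}$, then $\theta_\infty=\theta$. If $\cK\neq\{0\}$, a
guess $\hat\theta_0\in\theta+\cK$ is never changed, although it may differ from
$\theta$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~A.
\end{proof}

For $N\ge n$ the excitation hypothesis can be met, for instance by an input that
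cycles the state through a basis.

\medskip\noindent\textbf{Remark 1.}
If $V$ contains all symmetric pairs, then $\cK=\{0\}$ exactly when both $B_k$ have
rank $n$. The two parameterizations used in the experiments of \citet{pace} are
identifiable. In the first, $V_k=\mathbb RQ_k$ with $Q_k\succ0$. A nonzero $H_k$
then makes $Y_k$ definite, so $B_k^\top Y_k\neq0$. In the second, the plant is a
mass with damping and $V_k$ consists of diagonal matrices. There $B_k^\top Y_k=0$
forces $Y_k=\diag(y,0)$, and the first row of $A_*$ is $(0,1)$, so $H_k$ has zero
diagonal.

\medskip\noindent\textbf{Remark 2.}
Without an input, excitation cannot persist. Let $w=0$, let $M_0$ be Schur
stable, and let $\Pi$ be continuous at $\hat\theta_0$. While the estimates stay in
a small ball about $\hat\theta_0$, the matrices $M_t$ contract a common norm by a
factor $\gamma<1$. Hence $|x_t|=O(\gamma^t)$ and
$|\nabla\cL_t(\hat\theta_t)|=O(\gamma^{2t})$, and the estimates travel a total
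distance $O(\alpha)$. For small $\alpha$ they never leave the ball, so $x_t\to0$
and Definition~1 fails. With $w=0$ and Definition~1, the original statement is
therefore vacuous. If one allows an input, or asks only that each full stack span
$\mathbb R^n$, it is false by Example~1.

\section{Counterexamples}
The examples satisfy the standing assumptions and Assumption~1, with $h=0.01$.
All computations are exact.

\subsection*{Example 1: Wrong Costs with Perfect Predictions}
Let $A=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$ and
$B_i=B_j=B=(0,1)^\top$. For $B^\top Z=(g_1,g_2)$ and
$P=\left(\begin{smallmatrix}p&\kappa_1\\ \kappa_1&\kappa_2\end{smallmatrix}\right)$,
equation \eqref{are} reads
\begin{equation}\label{di}
q_{11}=\kappa_1^2+2g_1\kappa_1,\quad
q_{22}=\kappa_2^2+2g_2\kappa_2-2\kappa_1,\quad
q_{12}=\kappa_1g_2+\kappa_2g_1+\kappa_1\kappa_2-p ,
\end{equation}
and $P$ is stabilizing when $\kappa_1+g_1>0$ and $\kappa_2+g_2>0$. Suppose both
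agents have the same weight $Q\succ0$. Subtracting their equations shows that
their equilibrium gains agree. So the stabilizing equilibrium is unique, with
$3\kappa_1^2=q_{11}$ and $3\kappa_2^2=q_{22}+2\kappa_1$. It is regular, since the
Jacobian is block triangular with diagonal blocks
$2\kappa_l\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$, $l=1,2$, and
$-I$. If the two applied gains add up to $(\ell_1,\ell_2)$, then $M_t$ has trace
$2-\ell_2h-\ell_1h^2/2$ and determinant $1-\ell_2h+\ell_1h^2/2$. It is Schur stable
when $0<\ell_1h/2<\ell_2<2/h$, which holds throughout Examples~1 and~2.

Let $V$ contain all symmetric pairs, and take
\[
Q_i=Q_j=\begin{pmatrix}3&0\\0&1\end{pmatrix},\qquad
\hat Q_i^0=\hat Q_j^0=\begin{pmatrix}3&\varepsilon\\ \varepsilon&1\end{pmatrix},
\qquad 0<\varepsilon<1 .
\]
In \eqref{di}, the entry $q_{12}$ affects only $p$. All predicted and applied
gains therefore equal $(1,1)$, and the errors \eqref{err} vanish. The initial
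policies are admissible, yet $\hat\theta_t=\hat\theta_0\ne\theta$ for every $t$,
every $\alpha$ and \emph{every state signal}. The same holds if the feedback is
applied without a hold. Finally, $M_t$ is constant with nonreal eigenvalues. So
even for $w=0$, any two consecutive states span $\mathbb R^2$ when $x_0\neq0$.

\subsection*{Example 2: A False Limit with Identifiable Costs}
Keep the plant, and let $N=2$, $V_k=\mathbb R\diag(3,1)$, $Q_k=5\diag(3,1)$ and
$\hat Q_k^0=\diag(3,1)$. By Remark~1, $\cK=\{0\}$. The predicted gains are $(1,1)$.
By \eqref{di}, the response to them under the weight $z\diag(3,1)$ is the row
$\kappa(z)$ with
\[
\kappa_1=\sqrt{1+3z}-1,\qquad \kappa_2=\sqrt{1+2\kappa_1+z}-1 .
\]
The rows $\kappa(1)-\kappa(5)=(-2,\,2-\sqrt{12})$ and $\kappa'(1)=(3/4,\,5/8)$ are
independent. Hence $a_s=(\kappa(1)-\kappa(5))x_s$ and $b_s=\kappa'(1)x_s$ are
coordinates for $x_s$.

Put $v=\Gamma B=(h^2/2,h)^\top$, and let $W\succ0$ be the matrix of the quadratic
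form $(a,a')\mapsto|va|^2+|\Phi va+va'|^2$. Then $W_{12}=v^\top\Phi v>0$. As long
as the estimate has not moved, the derivative of each agent's loss in $z$ is $0$
at $t=0$, is $|v|^2a_0b_0$ at $t=1$, and is
\[
(b_{t-2},b_{t-1})\,W\,(a_{t-2},a_{t-1})^\top\qquad\text{for }t\ge2 .
\]
Since $W_{11}+W_{22}>2W_{12}$, some $\zeta<-1$ satisfies
$W_{11}+W_{22}+W_{12}(\zeta+1/\zeta)=0$. Choose $x_0$ and a bounded $w$ so that
$(a_s,b_s)$ runs through
\[
(-W_{22}/W_{12},\,0),\quad(1,1),\quad(\zeta,1/\zeta),\quad(1,1),\quad
(\zeta,1/\zeta),\ \dots
\]
Consecutive vectors are independent, so Definition~1 holds, and all the
derivatives above are zero. For every $\alpha$, the estimate stays at $z=1$. The
agents apply the stabilizing gain $\kappa(5)=(3,\sqrt{12}-1)$ forever, whereas the
Nash gain has first entry $\sqrt5$.

\subsection*{Example 3: Loss of Stability from an Admissible Guess}
When $n=1$, equation \eqref{are} gives
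\begin{equation}\label{psi}
S_k\Ric_k(Q,Z)=\psi(A-S_{-k}Z,\,S_kQ),\qquad
\psi(f,\sigma)=f+\sqrt{f^2+\sigma}.
\end{equation}
For $\sigma>0$, $\psi$ is positive and increasing in both arguments. An
equilibrium exists for all positive weights, by the intermediate value theorem.

Let $A=1$, $B_i=1$, $B_j=0.1$, $S_iQ_i=S_jQ_j=2$ and $N=1$, and let $w$ hold
$x_t=1$. The costs are identifiable, and $S_kP_k^*=(1+\sqrt7)/3$ is a regular
equilibrium. Write $\hat\sigma_k=S_k\hat Q_k$ and $\hat\kappa_k=S_k\hat P_k$. Start
from $\hat\sigma=(3600,119)$ and its equilibrium $\hat\kappa=(60,1)$. The applied
values of $S_kP_k^0$ are $\sqrt2$ and $\psi(-59,2)<0.02$, so the initial policies
are admissible. What follows holds whichever equilibria the solver returns later.

For $t\ge1$, step \eqref{gd} lowers $\hat\sigma_k$ by
\[
\tfrac12\alpha\Gamma^2S_k^2\,\phi_k,\qquad
\phi_k=1-\sqrt{\frac{f_k^2+2}{f_k^2+\hat\sigma_k}},
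\]
where $f_k=1-\hat\kappa_{-k}$ is taken from the stack. While $\hat\sigma_i\ge100$
and $100\le\hat\sigma_j\le120$, we have $0<\hat\kappa_j\le\psi(1,120)=12$. This gives
$1>\phi_i\ge1-\sqrt{123/221}>1/4$, and also $0<\phi_j<1$. So $\hat\sigma_j$ falls at
most $4\cdot10^{-4}$ times as fast as $\hat\sigma_i$, and it loses less than $2$
while $\hat\sigma_i$ descends to $100$. For every small $\alpha$, the estimate
therefore spends on the order of $1/\alpha$ consecutive steps in $[100,120]^2$.

In that square both $\hat\kappa_k$ are at most $12$, so both are at least
$\psi(-11,100)>3$. It follows that $S_kP_k^t<\psi(-2,2)<1/2$ for both $k$, and
hence $M_t>1$. The policies are destabilizing during all these steps, because
each agent expects the other to stabilize the plant.

\section{Conclusion and Future Works}
Under Assumption~1, with persistent excitation and a small learning rate, PACE
started near the true costs is stable and converges exponentially to the Nash
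policies. Recovering the costs themselves requires identifiability, and
admissibility of the initial policies cannot replace closeness. We have not
estimated the radius $\delta$, and we do not know whether regularity is needed
when $\cK\neq\{0\}$. Finding a modification of PACE that converges from every
admissible guess is a natural next problem.

\appendix
\section*{Appendix A: Proof of Theorem 1}
For a candidate $\vartheta$ and a stored estimate $\eta$, define the pair of
matrices $r(\vartheta,\eta)$ by
\[
r_k(\vartheta,\eta)=S_k\bigl[\Ric_k(\vartheta_k,\Pi_{-k}(\eta))
-\Ric_k(Q_k,\Pi_{-k}(\eta))\bigr].
\]
This map is smooth near $(\theta,\theta)$, and in \eqref{err} we have
$B_k(u_{k,s}-\hat u_{k,s})=r_k(\vartheta,\hat\theta_s)x_s$.

\begin{lemmaA}
The derivative of $r$ at $(\theta,\theta)$ has the form $(J,0)$ with
$\ker J=\cK$. For $\vartheta,\eta\in\theta+\cK$ near $\theta$, we have
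$r(\vartheta,\eta)=0$ and $\Ric_k(Q_k,\Pi_{-k}(\eta))=P_k^*$.
\end{lemmaA}
\begin{proof}
Since $r(\theta,\eta)=0$ for all $\eta$, the derivative in $\eta$ is zero.
Differentiating \eqref{are} gives $(JH)_k=S_kY_k$, where
$A_*^\top Y_k+Y_kA_*+H_k=0$. As $S_kY_k=0$ is equivalent to $B_k^\top Y_k=0$, we get
$\ker J=\cK$.

Let $H\in\cK$ be small. Then $S_kY_k=Y_kS_k=0$. Replacing $P^*$ by $P^*+Y$ thus
leaves $A_*$ unchanged and adds $A_*^\top Y_k+Y_kA_*=-H_k$ to the $k$th coupled
equation. Hence $\Pi(\theta+H)=P^*+Y$ and
$\Ric_k(Q_k+H_k,P^*_{-k})=P_k^*+Y_k$. Both remaining claims follow, because
$\Ric_k(Q,Z)$ depends on $Z$ only through $S_{-k}Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $U\subset V$ be the closed ball about $\theta$ of a small radius $R$. Implied
constants below do not depend on $R$, $\alpha$, $t$ or the run. Let $y(\vartheta)$ be
the orthogonal projection of $\vartheta-\theta$ onto $\cK^\perp\subset V$. For
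$\vartheta,\eta\in U$, Lemma~A.1 shows that $r$ vanishes at the point
$(\vartheta-y(\vartheta),\eta-y(\eta))$ of $U\times U$. The mean value inequality
from that point gives
\begin{equation}\label{lin}
r(\vartheta,\eta)=Jy(\vartheta)+O(R)\bigl(|y(\vartheta)|+|y(\eta)|\bigr),\qquad
\partial_\vartheta r(\vartheta,\eta)=J+O(R).
\end{equation}
Put $y_t=y(\hat\theta_t)$ and $m_t=\max_{s\in I_t\cup\{t\}}|y_s|$. In the first two
steps we assume that $\hat\theta_0,\dots,\hat\theta_t\in U$. The third step shows
that this holds for all $t$.

\smallskip\noindent\textbf{Stability.}
Choose a norm and a number $\gamma$ with $\|I+\Gamma A_*\|<\gamma<1$. By continuity
of \eqref{policy}, $\|M_s\|\le\gamma$ for $s\le t$ if $R$ is small. Therefore
$\|x_s\|\le\|x_0\|+\sup\|w\|/(1-\gamma)=O(1)$.

\smallskip\noindent\textbf{The gradient.}
For $H\in V$, let $F_tH$ be the vector of errors produced on the stack by
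$e_{k,s+1}=\Phi e_{k,s}+\Gamma(JH)_kx_s$, and put $G_t=F_t^\top F_t$. This matrix is
symmetric and $O(1)$. It vanishes on $\cK$, so it preserves $\cK^\perp$. Since
$(JH)_kx_s=\Gamma^{-1}(e_{k,s+1}-\Phi e_{k,s})$, there are constants $\beta,c>0$ such
that, for $t\ge N$ and $H\in\cK^\perp$,
\[
\langle H,G_tH\rangle=|F_tH|^2\ \ge\ \beta\sum_k\sum_{s\in I_t}|(JH)_kx_s|^2
\ \ge\ \beta\mu|JH|^2\ \ge\ 3c|H|^2 .
\]
The last two inequalities use excitation and $\ker J=\cK$. By \eqref{lin}, the
actual error vector \eqref{err} at $\vartheta=\hat\theta_t$ is $F_ty_t+O(Rm_t)$, and
its Jacobian is $F_t+O(R)$. Hence
\[
\nabla\cL_t(\hat\theta_t)=G_ty_t+O(Rm_t).
\]
Fix $R$ so that this remainder is at most $cm_t$. Fix $C\ge3c$ with
$G_t\preceq(C-c)I$, and set $\alpha_0=1/(2NC)$. Then \eqref{gd} and its projection
onto $\cK^\perp$ give
\begin{equation}\label{rec}
|\hat\theta_{t+1}-\hat\theta_t|\le C\alpha m_t\quad(t\ge0),\qquad
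|y_{t+1}|\le(1-3c\alpha)|y_t|+c\alpha m_t\quad(t\ge N).
\end{equation}

\smallskip\noindent\textbf{Induction.}
Put $\rho=1-c\alpha$, $\delta=R/(2+4C/c)$ and $d=2|\hat\theta_0-\theta|$. The choice
of $\alpha_0$ gives $\rho^N\ge1/2$ and $(1+C\alpha)^N\le2$. By the first inequality
in \eqref{rec}, $|\hat\theta_s-\theta|\le d\le R$ for $s\le N$.

Let $t\ge N$, and suppose that $\hat\theta_s\in U$ and $|y_s|\le d\rho^{s-N}$ for all
$s\le t$, as is true for $t=N$. Then $m_t\le2d\rho^{t-N}$, and \eqref{rec} yields
\[
|y_{t+1}|\le(1-3c\alpha+2c\alpha)\,d\rho^{t-N}=d\rho^{t+1-N},\qquad
|\hat\theta_{t+1}-\hat\theta_t|\le2C\alpha\,d\rho^{t-N}.
\]
These increments sum to at most $2Cd/c$, so
$|\hat\theta_{t+1}-\theta|\le d(1+2C/c)\le R$. This closes the induction and
proves~(a).

Summing the increments from time $t$ onward shows that $\hat\theta_t$ has a limit
$\theta_\infty\in U$, with $|\hat\theta_t-\theta_\infty|=O(d\rho^t)$. Since $y_t\to0$,
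the limit lies in $\theta+\cK$. The map $\eta\mapsto\Ric_k(Q_k,\Pi_{-k}(\eta))$ is
Lipschitz on $U$ and equals $P_k^*$ at $\theta_\infty$ by Lemma~A.1. This proves~(b).
Finally, if $\hat\theta_0\in\theta+\cK$, then $m_0=0$, and \eqref{rec} shows
inductively that the estimate never moves. Together with (b), this proves~(c).
\end{proof}

\noindent\textbf{Remark 3.}
For identifiable costs, regularity can be dropped. Assume instead that $\Pi$ is
defined near $\theta$ and continuous at $\theta$, with $\Pi(\theta)=P^*$. Then
$\partial_\vartheta r\to J$ at $(\theta,\theta)$, and $r(\theta,\eta)=0$ gives
$r(\vartheta,\eta)=J(\vartheta-\theta)+o(|\vartheta-\theta|)$ as $R\to0$. The first two
steps of the proof now hold with $|\hat\theta_t-\theta|$ in place of $m_t$. So, after
the first $N$ steps,
\[
|\hat\theta_{t+1}-\theta|\le(1-2c\alpha)\,|\hat\theta_t-\theta| .
\]
Part (a) still holds and $P^t\to P^*$, although continuity alone gives no rate for
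the policies.

\section*{Appendix B: Arbitrary Initial Guesses for a Scalar State}
\begin{proposition}\label{scalar}
Let $n=1$ and $V=\mathbb R^2$, and let $\theta$ and $\hat\theta_0$ have positive
entries. Suppose that $\Pi$ is continuous on the rectangle with opposite corners
$\theta$ and $\hat\theta_0$. Fix $N\ge1$ and $\mu,\Lambda>0$. For all small $\alpha$, in
every run with $|x_t|\le\Lambda$ that is persistently exciting at level $\mu$, we
have $\hat\theta_t\to\theta$ exponentially and $P^t\to\Pi(\theta)$. If in addition
$A\le0$, or $\hat Q_k^0\le Q_k$ for at least one $k$, then
$A-S_iP_i^t-S_jP_j^t<0$ for all $t$.
\end{proposition}
\begin{proof}
By \eqref{psi}, $r_k(\vartheta,\eta)=a_k(\vartheta,\eta)(\vartheta_k-Q_k)$, where $a_k$
and $b_k=\partial r_k/\partial\vartheta_k$ are positive and continuous for
$\vartheta,\eta$ in the rectangle. While the estimates stay there, each step is
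$O(\alpha)$. By uniform continuity, $a_k(\hat\theta_t,\hat\theta_s)$ and
$b_k(\hat\theta_t,\hat\theta_s)$ are then constant over $s\in I_t$ up to $o(1)$ as
$\alpha\to0$. Let $\xi=(x_s)_{s\in I_t}$, and let $T$ be the invertible linear map that
sends the forcing terms $(r_kx_s)_{s\in I_t}$ to the errors \eqref{err}. Then
\[
\frac{\partial\cL_t}{\partial\vartheta_k}(\hat\theta_t)
=\bigl(a_kb_k|T\xi|^2+o(1)|\xi|^2\bigr)(\hat Q_k^t-Q_k).
\]
For small $\alpha$, the first factor lies between two positive constant multiples of
$|\xi|^2$. Each step therefore multiplies $\hat Q_k^t-Q_k$ by a number in $[0,1]$,
which is at most $1-c\alpha$ for some $c>0$ once $t\ge N$. The estimates stay in the
rectangle and converge exponentially, and the policies converge by continuity.

If $A\le0$, the last claim follows from $S_kP_k^t>0$. For the other case, put
$f_k=A-S_{-k}\hat P^t_{-k}$ and $\lambda_k=(f_k^2+S_kQ_k)^{1/2}>0$. By \eqref{psi}, the
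number $\lambda=S_i\hat P_i^t+S_j\hat P_j^t-A$ equals $(f_k^2+S_k\hat Q_k^t)^{1/2}$ for
both $k$, and
\[
A-S_iP_i^t-S_jP_j^t=\lambda-\lambda_i-\lambda_j .
\]
If $\hat Q_k^0\le Q_k$, then $\hat Q_k^t\le Q_k$ for all $t$. Hence $\lambda\le\lambda_k$,
and the right side is negative.
\end{proof}

\end{document}
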